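\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\imp}{\supset}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Inh}{\mathcal{I}}
\newcommand{\Seg}{\mathsf{Seg}}
\newcommand{\INHAB}{\mathsf{INHAB}}
\newcommand{\FINHAB}{\mathsf{FINHAB}}

\title{Counting Inhabitants in Substructural Lambda-Calculi\\ with One Linear Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The counting of normal inhabitants is extended from simple types to implicational types whose arrows carry modes, which make variables linear, affine, relevant or unrestricted. The modes may form any finite preorder in which weakening and contraction are inherited upwards, provided the least mode is the only linear one. For these types we decide whether there are finitely many long normal inhabitants, and we compute their number. The algorithm calls the recent decision procedure for reachability in branching vector addition systems. Without the proviso on modes, finiteness is undecidable. For simple types we also determine the cost of counting: it is complete for the class of functions computable in polynomial working space.
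\end{abstract}

\section{Introduction}

This paper is about counting the inhabitants of a type when the use of variables is restricted. The questions are whether a type has finitely many $\eta$-long $\beta$-normal inhabitants and, if so, how many. For simple types they were answered by Ben-Yelles~\cite{BY,Hindley}, and finiteness is $\mathsf{PSPACE}$-complete~\cite{Hirokawa}. Our starting point is the work of Esp\'{\i}rito Santo, Matthes and Pinto~\cite{EMP}, who obtain both a decision procedure and a counting function by recursion on a finite representation of the search space. They later carried the finiteness result over to polarized intuitionistic logic~\cite{EMP2}. In all these systems, any assumption may be used any number of times.

We generalize the finiteness and counting theorems of~\cite{EMP} to implicational calculi in which each arrow carries a \emph{mode}, in the manner of subexponentials~\cite{NM}. The mode says whether the bound variable may be left unused, whether it may be used twice, and which variables an argument may contain. We allow any finite preorder of affine, relevant and unrestricted modes above a single linear mode. Simple types are one instance. Others are the $\lambda I$-calculus and the calculus with both linear and intuitionistic implication.

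For simple types, there are infinitely many inhabitants exactly when a goal recurs along a branch of one of them. This criterion fails once assumptions have to be consumed: an inhabitant may be extensible only by changing several places at once. Such simultaneous pumping is understood for branching vector addition systems~\cite{BLS1}, whose reachability problem was shown decidable in a recent preprint of Bizi\`ere, Leroux and Sutre~\cite{BLS2}. Our algorithm depends on their theorem. But modes also introduce resets and zero tests, which those systems lack. Indeed, we show that in our calculi one cannot decide whether a given variable has boundedly many occurrences in the inhabitants of a sequent. The main work is to prove that boundedness of the \emph{total} size can nevertheless be decided.

Section~\ref{sec:background} presents the calculi and the tools we borrow. Section~\ref{sec:inhab} decides finiteness, by showing that an infinite set of inhabitants always has one of two kinds of certificate. Section~\ref{sec:count} gives the counting function and then returns to simple types, where we find the exact complexity of counting.

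Altogether we obtain: (i) computability of the number of inhabitants whenever the least mode is the only linear one; (ii) undecidability of finiteness if that condition is dropped; (iii) for simple types, a counting algorithm in polynomial working space, with a matching lower bound.

\section{Background}\label{sec:background}

We first define the calculi, then describe the search for inhabitants by means of counters, and lastly recall two facts about branching vector addition systems.

\subsection{$\lambda$-calculus with modes}

A \emph{signature} is a finite preordered set of \emph{modes} with a least element $\ell$, together with two upward closed subsets $W$ (weakening) and $C$ (contraction), neither containing $\ell$. A mode is \emph{linear} if it lies in neither set, \emph{affine} if it lies only in $W$, \emph{relevant} if it lies only in $C$, and \emph{unrestricted} if it lies in both. The signature is \emph{admissible} if $\ell$ is its only linear mode.

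Types and terms are given by
$$A,B::=p\mid A\imp_m B\qquad\qquad t::=\lambda x^A.t\mid x\langle t_1,\ldots,t_k\rangle\quad(k\ge0),$$
where $p$ ranges over atoms and $m$ over modes. Terms are taken up to renaming of bound variables. A context $\Gamma$ is a finite set of declarations $x:_mA$ of distinct variables, and $\Gamma\res m$ consists of those whose mode is $\ge m$. The typing rules are
$$
\frac{\Gamma,x:_mA\vdash t:B}{\Gamma\vdash\lambda x^A.t:A\imp_mB}
\qquad
\frac{(x:_mB_1\imp_{m_1}\cdots B_k\imp_{m_k}p)\in\Gamma\qquad\forall i,\ \Gamma\res m_i\vdash t_i:B_i}
{\Gamma\vdash x\langle t_1,\ldots,t_k\rangle:p}
$$
They give a mode to every bound variable. Typing is unaffected by adding or removing declarations of variables that do not occur in the term.

\begin{definition}[Inhabitants]
An inhabitant of the sequent $\sigma=(\Gamma\Rightarrow A)$ is a term $t$ with $\Gamma\vdash t:A$ that meets the following \emph{usage conditions}. Every variable, declared in $\Gamma$ or bound in $t$, occurs at least once if its mode is not in $W$, and at most once if its mode is not in $C$. The set of inhabitants is written $\Inh(\sigma)$.
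\end{definition}

These are the long normal proofs when $A\imp_\ell B$ is read as $A\multimap B$, and $A\imp_mB$ as $!^mA\multimap B$ for the other modes. If all arrows and declarations carry one unrestricted mode, we call $\sigma$ \emph{simple}, and $\Inh(\sigma)$ is the set studied in~\cite{EMP}. With one relevant mode throughout, we get the long normal $\lambda I$-terms.

\begin{example}\label{ex:two}
Let $\Gamma$ declare, with unrestricted mode,
$$f:(a\imp_\ell p)\imp_\ell p,\qquad g:q\imp_\ell p,\qquad h:a\imp_\ell q\imp_\ell q,\qquad e:q.$$
An inhabitant of $\Gamma\Rightarrow p$ uses $f$ some number $n$ of times, then $g$, then $h$ exactly $n$ times, and then $e$. So there are infinitely many. If $h$ is removed, only $g\langle e\langle\rangle\rangle$ remains, although the underlying simple sequent still has infinitely many inhabitants.
\end{example}

\subsection{Search for inhabitants, with counters}

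Representing assumptions by counters is standard for linear and for relevant logic~\cite{dGS,LS,Schmitz}. We need a version that preserves the size of terms.

Fix a sequent $\sigma=(\Gamma_0\Rightarrow A_0)$. A \emph{kind} is a pair $\kappa=(m,A)$ of a mode and a subformula of a type in $\sigma$. Kinds are called linear, affine and so on, according to their mode. A kind is \emph{counted} unless it is unrestricted, and \emph{reusable} if its mode is in $C$. Vectors have one coordinate in $\N$ for each counted kind. We write $e_\kappa$ for the unit vector of a counted kind, and put $e_\kappa=0$ for the others.

A \emph{state} is a triple $(A,U,v)$ of a subformula, a set of reusable kinds and a vector. The set $U$ records the reusable kinds in scope. The vector counts the linear and affine variables at hand, and the relevant variables that still have to be used. We write $U\res m$ for the kinds in $U$ of mode $\ge m$. The \emph{initial state} $s_\sigma$ consists of $A_0$, the reusable kinds declared in $\Gamma_0$, and the sum of the $e_\kappa$ over all declarations of $\Gamma_0$.

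\begin{definition}[Derivations]
Derivations of states are the finite trees built with the rules
$$
\frac{(B,\,U',\,v+e_\kappa)}{(A\imp_mB,\,U,\,v)}\ (R)
\qquad\qquad
\frac{(B_1,\,U\res m_1,\,v_1)\quad\cdots\quad(B_k,\,U\res m_k,\,v_k)}{(p,\,U,\,u+w+v_1+\cdots+v_k)}\ (L)
$$
In $(R)$, $\kappa=(m,A)$, and $U'$ is $U\cup\{\kappa\}$ if $m\in C$ and $U$ otherwise. In $(L)$, a kind $\kappa=(m,B_1\imp_{m_1}\cdots B_k\imp_{m_k}p)$ is chosen, and:
\begin{itemize}
\item if $m\notin C$ then $u=e_\kappa$, while if $m\in C$ then $\kappa\in U$ and $u\in\{0,e_\kappa\}$;
\item $w$ vanishes outside the affine kinds;
\item each $v_i$ vanishes outside the kinds of mode $\ge m_i$.
\end{itemize}
\end{definition}

Each state is the conclusion of finitely many rule instances, and these can be listed. The \emph{shape} of a derivation is its underlying ordered tree. The shape of a term has a unary node for each abstraction and a $k$-ary node for each application to $k$ arguments. The \emph{size} is the number of nodes, and the \emph{height} is the number of nodes on a longest branch. Since $\sigma$ bounds the arities, bounded size and bounded height are equivalent.

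\begin{lemma}[Adequacy]\label{lem:adequacy}
The inhabitants of $\sigma$ and the derivations of $s_\sigma$ have the same set of shapes.
\end{lemma}
\begin{proof}
Each relevant variable is charged to one of its occurrences. The induction is in the appendix.
\end{proof}

\subsection{Branching vector addition systems}

A \emph{branching system} has a dimension $d$, a finite set $Q$ of controls, and finitely many rules $(q,z,q_1\ldots q_k)$ with $z\in\mathbb{Z}^d$ and $k\ge0$. A \emph{configuration} is an element of $Q\times\N^d$. The rule infers $(q,z+v_1+\cdots+v_k)$ from $(q_1,v_1),\ldots,(q_k,v_k)$, provided all of these are configurations. A \emph{run} is a finite tree of such inferences. We give each rule a weight in $\N$, and a run has the sum of the weights of its inferences.

A subset of $\N^d$ is \emph{semilinear} if it is a finite union of sets $b+\N p_1+\cdots+\N p_r$ with $b,p_j\in\N^d$. These sets are effectively closed under Boolean operations. By Dickson's lemma they include all upward closed sets, hence all downward closed sets. A set of configurations, or of states, is semilinear if it is so for each control, or for each pair $(A,U)$.

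\begin{theorem}[Bizi\`ere, Leroux and Sutre~{\cite[Section~3]{BLS2}}]\label{thm:BLS}
Given a branching system and a configuration, it is decidable whether some run has that configuration as its root.
\end{theorem}

The theorem is stated in~\cite{BLS2} without controls, which are removed in the usual way. Split each rule in two, so that $q$ differs from $q_1,\ldots,q_k$. Add a coordinate for each control, and let the rule add one unit at $q$ and subtract one at each $q_i$. Every root then has exactly one unit in the new coordinates, and nonnegativity forces the right premises.

One can equally decide whether some root lies in a given semilinear set. For a component $b+\sum_j\N p_j$ at $q$, add a control $q'$ with rules $(q',-b,q)$ and $(q',-p_j,q')$, and ask for $(q',0)$.

\begin{lemma}[Pumping of runs]\label{lem:pump}
It is semi-decidable whether a given configuration of a given branching system is the root of runs of unbounded weight.
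\end{lemma}
\begin{proof}
This comes from the well-quasi-order on runs of~\cite{BLS1}, which extends that of Jan\v{c}ar~\cite{Jancar}; see also~\cite{ASSZ} for this use of such orders. A proof that keeps track of weights is in the appendix.
\end{proof}

\section{The inhabitation problems}\label{sec:inhab}

Given a signature and a sequent $\sigma$, the problem $\INHAB$ asks whether $\Inh(\sigma)$ is nonempty, and $\FINHAB$ asks whether it is finite. From now on the signature is admissible, unless we say otherwise.

\begin{lemma}[Characterization by derivations]\label{lem:char}
$\Inh(\sigma)$ is nonempty iff $s_\sigma$ is derivable. It is finite iff the derivations of $s_\sigma$ have bounded size.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:adequacy}, since there are finitely many inhabitants of each size.
\end{proof}

The rules $(R)$ and $(L)$ fail to form a branching system because of the last condition on $(L)$, which forces some coordinates to be zero. We will cut derivations at the places where this condition applies. Each problem is then solved by two semi-decision procedures, one for each answer.

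\subsection{Segments}

Write $(A,U,v)\preceq(A,U,v')$ if $v'=v$ on linear kinds, $v'\ge v$ on affine kinds, and $v'\le v$ on relevant kinds. The greater state has more optional resources and fewer obligations.

A state is \emph{affine} if its vector vanishes outside the affine kinds, and \emph{relevant} if it vanishes outside the relevant kinds. It is \emph{pure} if it is affine or relevant. For a set $Y$ of pure states, $\up Y$ is the set of pure states $s'$ with $s\preceq s'$ for some $s\in Y$. If $Y$ is finite, then $\up Y$ is effectively semilinear.

The $i$-th premise of an instance of $(L)$ is a \emph{box} if $m_i\ne\ell$. It is a \emph{weak} box if $m_i\in W$. Otherwise $m_i$ is relevant, by admissibility, and we call it a \emph{strict} box. As $W$ and $C$ are upward closed, weak boxes carry affine states and strict boxes carry relevant states.

\begin{definition}[Segments]
Let $X$ be a set of pure states. An $X$-segment is a finite tree built with $(R)$ and $(L)$ in which every box is left underived and carries a state in $X$, while every other node, including the root, is the conclusion of a rule. Its size is its number of rule instances. $\Seg(X)$ is the set of roots of $X$-segments.
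\end{definition}

Let $P$ be the set of derivable pure states. A derivation splits into $P$-segments, one starting at its root and one at each box. A state is derivable iff it lies in $\Seg(P)$.

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $s\preceq s'$.
\begin{enumerate}
\item If $s$ has a derivation of size $n$, then so does $s'$.
\item If $s$ is the root of an $\up Y$-segment of size $n$, then so is $s'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both items are proved by induction on $n$. For $(R)$, adding $e_\kappa$ preserves the order. For $(L)$, add the extra affine units to $w$, and remove the missing relevant units from $u$ and the $v_i$. If this changes $u$ to $0$, then $\kappa$ is relevant, so the rule still applies. The conditions on the $v_i$ remain true, and each premise is unchanged or grows for $\preceq$. The induction hypothesis applies to the derived premises. In the second item, the boxes remain pure and hence remain in $\up Y$.
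\end{proof}

\begin{lemma}[Simulation]\label{lem:sim}
From a semilinear set $X$ of pure states one can compute a branching system $\mathcal{B}_X$, having the pairs $(A,U)$ among its controls, such that a state is the root of an $X$-segment of size $n$ iff it is the root of a run of weight $n$.
\end{lemma}
\begin{proof}
Any semilinear set of vectors can be generated at an auxiliary control by rules of weight $0$: a nullary rule for each base, a unary rule for each period, and unary rules that collect the components.

Rule $(R)$ gives unary rules of weight $1$ with $z=-e_\kappa$. Rule $(L)$ gives, for each choice of $U$, $\kappa$ and $u$, a rule of weight $1$ with $z=u$ and $k+1$ premises. If $m_i=\ell$, the $i$-th premise has control $(B_i,U)$; here there is no condition on $v_i$. Otherwise it has an auxiliary control generating those $v_i$ that vanish outside the modes $\ge m_i$ and satisfy $(B_i,U\res m_i,v_i)\in X$. The last premise generates all possible $w$.
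\end{proof}

\subsection{Deciding type emptiness}

Emptiness serves here as a subroutine. For one linear and one unrestricted mode, its decidability is part of~\cite{BLS2}. The further modes are handled by guessing an invariant for the boxes.

\begin{proposition}[Derivability]\label{prop:empty}
For admissible signatures, derivability of states is decidable, and so is $\INHAB$.
\end{proposition}
\begin{proof}
Derivability is semi-decidable. We claim that $s$ is underivable iff there is a semilinear set $X$ of pure states such that
$$\text{every pure state in $\Seg(X)$ lies in $X$},\qquad\text{and}\qquad s\notin\Seg(X).$$
For a given $X$, both conditions are decidable by Lemma~\ref{lem:sim} and Theorem~\ref{thm:BLS}. So the claim makes underivability semi-decidable too.

Suppose $X$ meets the conditions. By induction on derivations, every derivable state lies in $\Seg(X)$: the boxes of its first segment are pure and lie in $\Seg(X)$ by the induction hypothesis, so they lie in $X$. Hence $s$ is underivable.

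Conversely, if $s$ is underivable, then $X=P$ meets the conditions. By Lemma~\ref{lem:mono}, for fixed $(A,U)$ the derivable affine states form an upward closed set in the affine coordinates, and the derivable relevant states form a downward closed set in the relevant coordinates. So $P$ is semilinear.
\end{proof}

This proof does not compute $P$, and we will never need to.

\subsection{Deciding type finiteness}

Call a state \emph{useful} if it occurs in some derivation of $s_\sigma$.

\begin{definition}[Certificates]
\quad
\begin{enumerate}
\item A \emph{loop} is a derivation of $s_\sigma$ with a node carrying a state $s$ and a proper descendant of that node carrying a state $s'$, such that $s\preceq s'$.
\item A \emph{pump} is a useful state $s$ with a finite set $Y\subseteq P$, such that $s$ is the root of $\up Y$-segments of unbounded size.
\end{enumerate}
\end{definition}

Both kinds are needed. Example~\ref{ex:two} has no loop, because the linear counter never has the same value twice at the same goal on a branch. The simple type of Church numerals has no pump, because all its arguments are boxes.

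\begin{lemma}[Soundness of certificates]\label{lem:sound}
If there is a loop or a pump, then $\Inh(\sigma)$ is infinite. The existence of a loop or a pump is semi-decidable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:char}, it suffices to find a useful state with derivations of unbounded size. Consider a loop. Any derivation of $s$ gives one of $s'$ of the same size, by Lemma~\ref{lem:mono}. Placing it at the node of $s'$ gives a strictly larger derivation of $s$. For a pump, $\up Y\subseteq P$ by the same lemma, so each of its segments extends to a derivation.

Loops, useful states and finite subsets of $P$ can be enumerated. For a given pair $(s,Y)$, being a pump is then semi-decidable by Lemma~\ref{lem:pump}, applied to $\mathcal{B}_{\up Y}$.
\end{proof}

The converse is the central step. The order $\preceq$ is not a well-quasi-order, even on pure states, since obligations can pile up along a branch. We therefore argue in two directions. We first bound the obligations at strict boxes, going from the leaves to the root. Only then do we bound the nesting of boxes, going from the root to the leaves.

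For $N\in\N$, let $P_N$ consist of the states in $P$ that are affine or have all coordinates at most $N$. By Lemma~\ref{lem:mono}, $P_N=\up Y$, where $Y$ consists of the minimal derivable affine states and the derivable relevant states with coordinates at most $N$. By Dickson's lemma, $Y$ is finite and $\preceq$ is a well-quasi-order on $P_N$. In particular, if there is no pump, then
\begin{equation}\label{eq:nopump}
\text{for each $N$ and each useful $s$, the $P_N$-segments with root $s$ have bounded size.}
\end{equation}

\begin{lemma}[Obligations across one segment]\label{lem:one}
Suppose there is no pump. For each $N$ there is $g(N)\ge N$ such that every useful relevant state in $\Seg(P_N)$ has all coordinates at most $g(N)$.
\end{lemma}
\begin{proof}
We first show that one number $n$ bounds the sizes of all $P_N$-segments whose root is useful and relevant. Otherwise, take such segments of strictly increasing size, with roots $s_1,s_2,\ldots$. By Dickson's lemma we may pass to a subsequence in which the roots share $(A,U)$ and have componentwise nondecreasing vectors. These states are relevant, so $s_j\preceq s_1$ for all $j$. By Lemma~\ref{lem:mono}, $s_1$ is the root of $P_N$-segments of all these sizes. This contradicts~\eqref{eq:nopump}.

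Let $b$ bound the number of premises of a rule. A segment of size at most $n$ has at most $bn$ boxes, and their relevant coordinates are at most $N$. In each rule, a relevant coordinate of the conclusion exceeds its sum over the premises by at most $1$. So $g(N)=N+n+bnN$ will do.
\end{proof}

\begin{lemma}[Obligations are bounded]\label{lem:all}
Suppose there is neither a loop nor a pump. Then there is $N$ such that every box in every derivation of $s_\sigma$ carries a state in $P_N$.
\end{lemma}
\begin{proof}
Weak boxes carry states in $P_0$. Define the \emph{rank} of a strict box in a derivation of $s_\sigma$ by looking at the segment that starts there. The rank is $1$ plus the largest rank of a strict box among the leaves of that segment, or $1$ if there is no such leaf.

Put $N_0=0$ and $N_{j+1}=g(N_j)$. This sequence is nondecreasing. By induction on $j$, a strict box of rank $j$ has coordinates at most $N_j$. Indeed, its state is useful and relevant, and its segment is a $P_{N_{j-1}}$-segment, so Lemma~\ref{lem:one} applies.

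A strict box of rank $r$ lies on a branch that continues through strict boxes of ranks $r-1,\ldots,1$. Write $s_j=(A_j,U_j,v_j)$ for the state at rank $j$. There are no $i<j$ with $(A_i,U_i)=(A_j,U_j)$ and $v_i\le v_j$, for then $s_j\preceq s_i$ would give a loop.

Consider all finite sequences $s_1,s_2,\ldots$ of states that have no such pair $i<j$ and in which $s_j$ has coordinates at most $N_j$. Under the prefix order they form a finitely branching tree. It has no infinite branch by Dickson's lemma, so it is finite by K\"onig's lemma. Hence some $r$ bounds all ranks in all derivations of $s_\sigma$, and we take $N=N_r$.
\end{proof}

\begin{proposition}[Characterization by certificates]\label{prop:cert}
For admissible signatures, $\Inh(\sigma)$ is infinite iff there is a loop or a pump.
\end{proposition}
\begin{proof}
One direction is Lemma~\ref{lem:sound}. For the other, suppose there is neither, and take $N$ from Lemma~\ref{lem:all}. All segments of all derivations of $s_\sigma$ are then $P_N$-segments.

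Call $s_0,s_1,\ldots,s_k$ a \emph{chain} if some derivation of $s_\sigma$ has nodes carrying these states, the first being the root and each later one a box of the segment starting at the previous one. Chains form a tree under the prefix order. The last state of a chain is useful, so by~\eqref{eq:nopump} its $P_N$-segments have bounded size. There are finitely many of them, since each state is the conclusion of finitely many rule instances. The tree of chains is therefore finitely branching.

On an infinite branch, $s_1,s_2,\ldots$ would all lie in the well-quasi-ordered set $P_N$. So $s_i\preceq s_j$ for some $i<j$, and a derivation realizing the chain $s_0,\ldots,s_j$ would be a loop. Thus there are finitely many chains, by K\"onig's lemma.

It follows that a branch of a derivation of $s_\sigma$ crosses boundedly many segments, and that the roots of these segments come from a fixed finite set. By~\eqref{eq:nopump}, their sizes have a common bound. So the derivations of $s_\sigma$ have bounded height, and $\Inh(\sigma)$ is finite.
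\end{proof}

\begin{theorem}[Decidability of type finiteness]\label{thm:fin}
For admissible signatures, given as part of the input:
\begin{enumerate}
\item $\FINHAB$ is decidable.
\item If $\Inh(\sigma)$ is finite, a bound on the heights of its elements can be computed.
\end{enumerate}
\end{theorem}
\begin{proof}
For $h\ge1$, let $T_h(s)$ say that $s$ has a derivation of height at least $h$. The predicate $T_1$ is decidable by Proposition~\ref{prop:empty}. Moreover, $T_{h+1}(s)$ holds iff one of the finitely many rule instances concluding $s$ has all its premises in $T_1$ and some premise in $T_h$. So $T_h(s)$ is decidable, uniformly in $h$.

Search in parallel for an $h$ such that $T_h(s_\sigma)$ fails, and for a loop or a pump (Lemma~\ref{lem:sound}). By Lemma~\ref{lem:char}, the first search succeeds iff $\Inh(\sigma)$ is finite. In that case $h$ is a bound as required, by Lemma~\ref{lem:adequacy}. By Proposition~\ref{prop:cert}, the second search succeeds iff $\Inh(\sigma)$ is infinite.
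\end{proof}

The function $g$ and the number $N$ only serve to prove termination; the algorithm does not compute them. The next proposition rules out three natural strengthenings of the theorem.

\begin{proposition}[Limits]\label{prop:limits}
\quad
\begin{enumerate}
\item If arbitrary signatures are allowed, $\FINHAB$ is undecidable.
\item Given an admissible signature, a sequent and one of its declared variables, it is undecidable whether that variable has a bounded number of occurrences in the inhabitants.
\item For the signature consisting of $\ell$ and one unrestricted mode, $\FINHAB$ has no primitive recursive decision procedure.
\end{enumerate}
\end{proposition}
\begin{proof}
All three follow from one encoding of counter machines, with zero tests treated as by Chaudhuri~\cite{Chaudhuri}. It is given in the appendix.
\end{proof}

\section{Counting normal inhabitants}\label{sec:count}

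Once the height is bounded, counting is a matter of sums and products, as in~\cite{EMP}. We return from states to contexts, since states forget which variable is used where.

\begin{definition}[Counting function]
Put $\#_0(\Delta\Rightarrow A)=0$ and
$$
\begin{array}{rcl}
\#_{h+1}(\Delta\Rightarrow A\imp_mB)&=&\#_h(\Delta,x:_mA\Rightarrow B)+
\begin{cases}\#_h(\Delta\Rightarrow B)&\text{if }m\in W\\0&\text{otherwise}\end{cases}\\[3ex]
\#_{h+1}(\Delta\Rightarrow p)&=&\displaystyle\sum_{\delta,\Delta_1,\ldots,\Delta_k}\ \prod_{i=1}^k\#_h(\Delta_i\Rightarrow B_i).
\end{array}
$$
The sum is over the declarations $\delta=(x:_mB_1\imp_{m_1}\cdots B_k\imp_{m_k}p)$ of $\Delta$ and the contexts $\Delta_i\subseteq\Delta\res m_i$ such that $\{\delta\},\Delta_1,\ldots,\Delta_k$ cover $\Delta$, with each declaration of mode outside $C$ lying in just one of them.
\end{definition}

\begin{lemma}\label{lem:count}
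$\#_h(\Delta\Rightarrow A)$ is the number of inhabitants of $\Delta\Rightarrow A$ of height at most $h$ in which every variable of $\Delta$ occurs.
\end{lemma}
\begin{proof}
By induction on $h$. In an abstraction the bound variable occurs or not, and the latter is allowed iff $m\in W$. An application $x\langle t_1,\ldots,t_k\rangle$ determines $\delta$, and it determines $\Delta_i$ as the declarations of the free variables of $t_i$. It is an inhabitant using all of $\Delta$ iff these data meet the conditions of the sum and each $t_i$ inhabits $\Delta_i\Rightarrow B_i$.
\end{proof}

\begin{theorem}[Counting theorem]\label{thm:count}
Given an admissible signature and a sequent $\sigma=(\Gamma\Rightarrow A)$, one can compute $|\Inh(\sigma)|\in\N\cup\{\infty\}$, and list $\Inh(\sigma)$ when it is finite.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:fin} either answers $\infty$ or gives a bound $h$ on the heights. In the second case, sort the inhabitants by their free variables. By Lemma~\ref{lem:count}, their number is $\sum_\Delta\#_h(\Delta\Rightarrow A)$, where $\Delta\subseteq\Gamma$ contains all declarations of mode outside $W$. To list them, check the usage conditions on the finitely many terms of height at most $h$ that have type $A$ in $\Gamma$.
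\end{proof}

By Proposition~\ref{prop:limits}, no general counting algorithm is primitive recursive. For simple sequents we can say exactly what counting costs. The answer may have exponentially many digits, so the appropriate class is $\mathsf{FPSPACE}$~\cite{Ladner}: the functions computable in polynomial working space, with the output written in binary on a separate write-only tape. We omit the single mode from the notation.

\begin{theorem}[Complexity of counting for simple types]\label{thm:space}
\quad
\begin{enumerate}
\item On simple sequents, the function $\sigma\mapsto|\Inh(\sigma)|$, with a special symbol for $\infty$, is computable in polynomial working space.
\item For every $f:\{0,1\}^*\to\N$ in $\mathsf{FPSPACE}$, one can compute from $x$ in polynomial time a simple sequent with exactly $f(x)$ inhabitants.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $n$ be the length of $\sigma$. We begin with the classical stretching argument~\cite{BY,Hindley}. If an inhabitant has more than $n$ applications on a branch, two of them have the same atomic type. Replacing the inner one by a copy of the outer one gives a larger inhabitant with the same property. So $\Inh(\sigma)$ is infinite iff such an inhabitant exists. This is decidable in polynomial space (cf.~\cite{Hirokawa}): guess the first $n+1$ applications of the branch, test the remaining arguments for inhabitation~\cite{Statman}, and apply Savitch's theorem.

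In the finite case the answer is $c_n(\sigma)$, where $c_j$ counts the inhabitants with at most $j$ applications on each branch:
$$c_0=0,\qquad c_{j+1}(\Gamma\Rightarrow\vec A\imp p)=\sum_{(y:\vec B\imp p)\in\Delta}\ \prod_i c_j(\Delta\Rightarrow B_i),\qquad\Delta=\Gamma,\vec z:\vec A.$$
The contexts involved have at most $n+n^2$ declarations, and products have at most $n$ factors. With binary operations, the recursion unfolds into an arithmetic formula over $0$ and $1$ of polynomial depth. Its nodes can be addressed and inspected in polynomial space, and all its values have at most $L=2^{n^{O(1)}}$ digits.

A given digit of the sum or product of two $L$-digit numbers is computable in space $O(\log L)$ by the school method. Whenever that method reads a digit of an operand, recompute the digit recursively. The stack has polynomially many frames, each of polynomial size. So the digits of $c_n(\sigma)$ can be printed one after the other.

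2. There is a polynomial $r=r(|x|)$ with $f(x)<2^{2^r}$, and any given digit of $f(x)$ can be found in polynomial space. The standard reduction to quantified Boolean formulas~\cite{SM}, with the position left as free variables, gives in polynomial time a formula $\varphi(b_1,\ldots,b_r)$ that is true iff digit number $\sum_jb_j2^{j-1}$ of $f(x)$ is $1$. We may assume that $\varphi$ uses only $\neg,\wedge,\forall$, and that its bound variables are distinct from each other and from the $b_j$.

We use a variant of Statman's encoding~\cite{Statman} in which proofs are unique. Take atoms $\psi^0,\psi^1$ for each variable and each subformula $\psi$. For all $i,j\in\{0,1\}$, declare one variable of each of the types
$$
\begin{array}{ll}
\chi^i\imp\psi^{1-i}&\text{if }\psi=\neg\chi,\\
\chi^i\imp\theta^j\imp\psi^{i\cdot j}&\text{if }\psi=\chi\wedge\theta,\\
(b^0\imp\chi^i)\imp(b^1\imp\chi^j)\imp\psi^{i\cdot j}\quad&\text{if }\psi=\forall b\,\chi.
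\end{array}
$$
Let $\alpha$ assign truth values to the Boolean variables in scope at $\psi$, and add one declaration of type $b^{\alpha(b)}$ for each of them. By induction on $\psi$, the atom $\psi^i$ has exactly one inhabitant if $\psi$ has value $i$ under $\alpha$, and none otherwise. Indeed, for compound $\psi$, exactly one of its declarations has all its arguments inhabited.

Next take fresh atoms $p_1,\ldots,p_r$. Declare two variables of type $p_1$ and one of each type $p_j\imp p_j\imp p_{j+1}$. Then $p_j$ has $2^{2^{j-1}}$ inhabitants. Finally put $q_0=\varphi^1$, take fresh atoms $q_1,\ldots,q_r$, and declare one variable of each of the types
$$(b_j^0\imp q_{j-1})\imp q_j,\qquad\qquad p_j\imp(b_j^1\imp q_{j-1})\imp q_j.$$
In the resulting context, the number of inhabitants of $q_r$ is
$$\sum_{\alpha\models\varphi}\ \prod_{j:\,\alpha(b_j)=1}2^{2^{j-1}}=\sum_{\alpha\models\varphi}2^{\sum_j\alpha(b_j)2^{j-1}}=f(x),$$
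as required.
\end{proof}

\section{Final Remarks}

The procedure for finiteness rests on a division of labour. Inside a segment, linear variables need simultaneous pumping, and there are no zero tests to obstruct it. Between segments there are resets and zero tests, but no linear variable crosses a box, so monotonicity is enough. Lemmas~\ref{lem:one} and~\ref{lem:all} show that the interaction of the two levels gives no further source of infinity.

Several ingredients have a history. Arguments by Dickson's lemma go back to Kripke~\cite{Kripke} for relevant implication and to Kopylov~\cite{Kopylov} for affine logic, in both cases for provability. Lazi\'c and Schmitz~\cite{LS} model promotion by tests of all counters for zero. Ben-Yelles's search was adapted to weak implicational logics by Bunder~\cite{Bunder}. In the purely linear calculus every sequent has finitely many normal proofs, by a theorem of van Benthem, and Tiede~\cite{Tiede} studies their number. We know of no earlier decision procedure for finiteness when linear and reusable assumptions are mixed. The amalgamation method of~\cite{ASSZ} also decides unboundedness of individual letters. By the second item of Proposition~\ref{prop:limits}, that conclusion is false for our calculi, which is why we apply such pumping only within segments.

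We give no complexity upper bound for Theorem~\ref{thm:count} outside simple types, and we do not determine for which signatures with several linear modes counting is possible. We have also kept to implication, where long normal forms are canonical. With tensor and explicit modalities, one would want to count proofs modulo commuting conversions, and this remains to be done.

\appendix
\section{Proofs}

\noindent\textbf{Lemma~\ref{lem:adequacy} (Adequacy).}
\emph{The inhabitants of $\sigma$ and the derivations of $s_\sigma$ have the same set of shapes.}

\begin{proof}
Let $\Gamma$ be a context whose types are subformulas of $\sigma$, and let $O$ be a set of its relevant variables. The \emph{tracked} variables are the linear and affine variables of $\Gamma$ and the members of $O$. A $(\Gamma,O)$-term of type $A$ is a term $t$ with $\Gamma\vdash t:A$ in which the bound variables and the tracked variables meet the usage conditions. The associated state is $(A,U,v)$, where $U$ is the set of reusable kinds declared in $\Gamma$ and $v$ counts the tracked variables by kind.

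We show, by induction on the shape and for all $\Gamma,O,A$, that there is a $(\Gamma,O)$-term of type $A$ with a given shape iff the associated state has a derivation with that shape. The lemma is the case where $\Gamma=\Gamma_0$ and $O$ contains all its relevant variables.

If $A$ is an implication, abstraction corresponds to $(R)$. The bound variable joins $\Gamma$, and it joins $O$ if it is relevant.

Let $A$ be an atom and $x\langle t_1,\ldots,t_k\rangle$ a $(\Gamma,O)$-term. Assign each tracked variable that occurs to one place where it occurs: the head or some $t_i$. For a linear or affine variable there is only one such place. The unassigned tracked variables are affine. A variable assigned to $t_i$ has mode $\ge m_i$, by typing. Let $\Gamma_i$ consist of the reusable declarations of $\Gamma\res m_i$ and those of the linear and affine variables assigned to $t_i$. Let $O_i$ consist of the members of $O$ assigned to $t_i$. Then $t_i$ is a $(\Gamma_i,O_i)$-term. The associated states are the premises of an instance of $(L)$, where $\kappa$ is the kind of $x$, $u$ counts what is assigned to the head, and $w$ counts what is unassigned. The induction hypothesis gives their derivations.

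Conversely, take a derivation ending in $(L)$. Distribute the tracked variables according to $v=u+w+\sum_iv_i$. If $u\ne0$, let $x$ be the variable given to $u$. Otherwise $\kappa\in U$, and we let $x$ be any variable of kind $\kappa$ in $\Gamma$. Define $\Gamma_i$ and $O_i$ as before. The condition on $v_i$ ensures that $\Gamma_i\subseteq\Gamma\res m_i$ and that $O_i$ is declared in $\Gamma_i$. The induction hypothesis gives $(\Gamma_i,O_i)$-terms $t_i$ of the required shapes. In $x\langle t_1,\ldots,t_k\rangle$, each linear variable of $\Gamma$ occurs once, each affine one at most once, and each member of $O$ at least once. So it is a $(\Gamma,O)$-term.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:pump} (Pumping of runs).}
\emph{It is semi-decidable whether a given configuration of a given branching system is the root of runs of unbounded weight.}

\begin{proof}
Write $r(\rho_1,\ldots,\rho_k)$ for the run ending in rule $r$ with immediate subruns $\rho_i$. Define a decidable relation $\unlhd$ by recursion. If $\rho=r(\rho_1,\ldots,\rho_k)$ has root $(q,v)$, then $\rho\unlhd\rho'$ means that $\rho'$ has root $(q,v')$ with $v'\ge v$, and has a subrun $r(\rho'_1,\ldots,\rho'_k)$ with $\rho_i\unlhd\rho'_i$ for all $i$. It suffices to show that a configuration $c$ has runs of unbounded weight iff it has two runs $\rho\unlhd\rho'$ with $\rho'$ strictly heavier than $\rho$.

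Suppose $c$ has runs of strictly increasing weights. Label each node by its rule and the vectors of its children. Compare labels by equality of the rules and componentwise order of the vectors. This is a well-quasi-order by Dickson's lemma. By Kruskal's tree theorem, some run of the sequence embeds homeomorphically into a later one, respecting labels and the order of children. Matched nodes have the same rule, so the $i$-th subrun of one embeds into the $i$-th subrun of the other. The labels give the inequality between the roots of these subruns. By induction, the two runs are related by $\unlhd$.

For the converse we prove the following by induction on $\rho$. Let $\rho\unlhd\rho'$ have roots $(q,v)$ and $(q,v+\delta)$, and weights $a$ and $a+\varepsilon$. Then for every $n\ge1$ there is a run with root $(q,v+n\delta)$ and weight $a+n\varepsilon$.

Write $\rho'=E[r(\rho'_1,\ldots,\rho'_k)]$, where $E$ is a run with one hole, of weight $\eta$. Let $\delta_i$ and $\varepsilon_i$ be the differences for $\rho_i\unlhd\rho_i'$, and put $\gamma=\sum_i\delta_i\ge0$. The hole of $E$ carries $(q,v+\gamma)$, and $\varepsilon=\eta+\sum_i\varepsilon_i$. The induction hypothesis and rule $r$ give a run with root $(q,v+n\gamma)$ and weight $a+n\sum_i\varepsilon_i$. Adding a nonnegative vector to all nodes on the path from the hole to the root preserves the inferences of $E$. Hence, for $0\le j<n$, a copy of $E$ leads
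$$\text{from}\quad(q,\ v+(n-j)\gamma+j\delta)\quad\text{to}\quad(q,\ v+(n-j-1)\gamma+(j+1)\delta).$$
Applying these $n$ copies in turn gives the required run. The case $\delta=0$ and $\varepsilon>0$ concludes the proof.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:limits} (Limits).}
\emph{$\FINHAB$ is undecidable for arbitrary signatures. Boundedness of the occurrences of a given variable is undecidable for admissible signatures. With $\ell$ and one unrestricted mode, $\FINHAB$ is not primitive recursive.}

\begin{proof}
Consider a nondeterministic machine with counters $1,\ldots,d$, all initially zero, an initial control $q_0$ and a final control $q_f$. Take a least mode $\ell$, a greatest mode $\omega$ that is unrestricted, and modes $c_j,z_j$ between them. The only further inequalities are $z_j\le c_i$ for $i\ne j$. Take an atom for each control and an atom $a_j$ for each counter. Let $\Gamma$ declare, with mode $\omega$, one variable of type $q_f$ and one variable for each instruction from $q$ to $q'$, of the following type:
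$$
\begin{array}{llll}
\text{increment $j$:}&(a_j\imp_{c_j}q')\imp_\ell q,\qquad&\text{test $j$:}&q'\imp_{z_j}q,\\
\text{decrement $j$:}&a_j\imp_\ell q'\imp_\ell q,&\text{skip:}&q'\imp_\ell q.
\end{array}
$$
The only terms of type $a_j$ are the variables bound at increments of $j$. A test of $j$ removes exactly those variables from the context. We will take the modes $c_j,z_j$ either all linear or all affine. An inhabitant of $\Gamma\Rightarrow q_0$ is then a path of instructions from $q_0$ to $q_f$, together with an injection sending each decrement to an earlier increment of the same counter, with no test of that counter in between. In the linear case, the injection must be onto the increments.

1. Take the modes linear. A suitable bijection exists iff the path is a computation in which tests are zero tests and all counters end at zero. The existence of such a computation is undecidable. After adding a skip from $q_0$ to itself, the sequent has infinitely many inhabitants if there is one such computation, and none otherwise.

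2. Take the modes affine, so that the signature is admissible. A suitable injection exists iff the path is a computation in which each test resets its counter to zero. It is undecidable whether a machine with increments, decrements and resets reaches only finitely many configurations~\cite{DFS}. Given such a machine, add fresh controls $q_f$ and $q_g$, a skip from every old control to $q_f$, a decrement of each counter from $q_f$ to $q_g$, and a skip from $q_g$ to $q_f$. The variable for this last skip can occur $n$ times iff the given machine reaches a configuration whose counters sum to at least $n$.

3. Omit the tests and the modes $z_j$, and put $c_j=\ell$. As in the first item, this reduces reachability in vector addition systems with states to the complement of $\FINHAB$. That reachability problem is not primitive recursive~\cite{CO,Leroux}.
\end{proof}

\end{document}
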